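# PRUNED KERNEL ESTIMATION FOR QUANTILE SENSITIVITIES: WHEN NEARLY CANONICAL RATES ARE ATTAINABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel estimator of a quantile sensitivity needs only simulated outputs and their pathwise derivatives, but its rate is $n^{-2/5}$. Known estimators with the canonical rate $n^{-1/2}$ need further analytic information about the model. We propose an estimator that needs no such information, provided that the user can choose the random inputs of each run.

Consider any simulation program of bounded length, built from arithmetic, comparisons and standard functions, whose pathwise derivative has all moments. The output may have kinks and jumps in the inputs. We show that the error after $n$ runs is $O_P(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$, at almost every level whose quantile is not an atom.

We also consider locally Lipschitz simulators with bounds on all moments of the gradient, the pathwise derivative and a crossing number. Their minimax exponent, uniformly over dimensions, is $s/(2s+1-\kappa)$. Here $s\ge1$ is the smoothness of the output density and of the regression function, and $\kappa\in[0,1]$ is the order of a bounded negative moment of the gradient near the quantile. For $s=2$ the exponent runs from $2/5$ to $1/2$.

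## 1 INTRODUCTION

A decision that is judged by a quantile, such as a value-at-risk or a service level, is usually improved by following the derivative of that quantile. Hong (2009) expresses this derivative as the mean of the pathwise derivative, given that the output equals its quantile. The conditioning event has probability zero, so the derivative is harder to estimate than an ordinary mean.

One group of estimators uses only outputs and pathwise derivatives. It includes the batching estimator of Hong (2009), with rate at best $n^{-1/3}$, and the kernel estimator of Liu and Hong (2007, 2009), with rate $n^{-2/5}$; see also Gouriéroux et al. (2000). With independent data and two derivatives of smoothness, $n^{-2/5}$ is the optimal regression rate (Stone 1980).

A second group reaches $n^{-1/2}$ by using the structure of the model. Conditional Monte Carlo needs a tractable conditional distribution (Fu et al. 2009) or a change of variables (Feng and Liu 2016). The generalized likelihood ratio method integrates by parts in the inputs (Peng et al. 2017, 2018).

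It is natural to ask whether a better choice of inputs can give the first group the rate of the second. Ben Abdellah et al. (2021) study this question for kernel density estimation. Their bounds improve the rate in dimension below three for randomized quasi-Monte Carlo, and below five for stratified sampling of monotone models.

In this paper we apply the kernel estimator to a very large sample placed on random arcs in the input space. Most of these points would receive kernel weight zero, and a randomized search avoids simulating them. We obtain three main results.

* For every program of bounded length (Assumption 1) whose pathwise derivative has all moments, the rate is $n^{-1/2+\varepsilon}$ at almost every non-atomic quantile. No continuity in the inputs, monotonicity, nondegeneracy or smoothness of densities is assumed (Theorem 1).
* At any prescribed level, under Assumptions 2–4, the rate is $n^{-s/(2s+1-\kappa)+\varepsilon}$. The bound depends on the constants in these assumptions but not on the dimension (Theorem 2).
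* No adaptive algorithm has a better exponent on that class, even with access to all derivatives of the simulator (Theorem 3). In particular, the exponent $2/5$ cannot be improved when $s=2$ and $\kappa=0$.

Several ingredients are borrowed. The arcs are those of the Maurey–Pisier argument (Pisier 1986) and of elliptical slice sampling (Murray et al. 2010). Random termination with inverse-probability weights is classical Russian roulette; see also Rhee and Glynn (2015). Bernard et al. (2021) prune dyadic cells near a level set using a known Lipschitz constant. The closest work in spirit is the path branching of Giles and Haji-Ali (2022), which uses correlated samples to resolve a thin layer around a threshold. Their analysis rests on a two-point probability bound, which they verify for elliptic diffusions. Here that role is played by Lemma 2, which holds for an arbitrary simulator.

Section 2 defines the estimator. Section 3 establishes its rates, their optimality and a central limit theorem. Section 4 treats implementation, Section 5 gives examples, and Section 6 concludes.

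## 2 BACKGROUND

Let $X$ be a standard normal vector in $\mathbb R^d$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function. A simulation driven by uniform random numbers has this form, with the $\Phi(X_i)$ as the uniforms. Let $L(\theta)$ be the output and $q_\alpha(\theta)$ its $\alpha$-quantile. At the parameter value of interest write

$$L=g(X),\qquad D=L'(\theta)=h(X),$$

with $g$ and $h$ Borel. A *run* returns $(g(x),h(x))$ at a point $x$ of our choice. Cost is the number of runs.

Where $L$ has a density, denote it by $f_0$ and put $f_1(y)=f_0(y)E[D\mid L=y]$. Our target is

$$\tau_\alpha=f_1(q_\alpha)/f_0(q_\alpha).$$

The following known result identifies it with the sensitivity.

**Lemma 1** (Liu and Hong 2007, Lemma 1; see also Hong 2009). *Suppose that $L(\theta)$ is Lipschitz in $\theta$ with an integrable constant, and that the following hold for every $\theta$: $L'(\theta)$ exists w.p.1, $L(\theta)$ has a positive continuous density near $q_\alpha(\theta)$, $q_\alpha(\theta)$ is differentiable, and $E[L'(\theta)\mid L(\theta)=y]$ is continuous at $y=q_\alpha(\theta)$. Then $q_\alpha'(\theta)=\tau_\alpha$.*

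Let $K$ be a bounded kernel that vanishes outside $[-1,1]$ and has integral one. The bandwidth is $\delta=2^{-J}$ for an integer $J\ge1$. For independent standard normal vectors $A$ and $B$, define the arc

$$X_t=A\cos t+B\sin t,\qquad L_t=g(X_t),\qquad D_t=h(X_t),\qquad 0\le t<1.$$

For each $t$, the position $X_t$ and the velocity $\dot X_t$ are independent standard normal vectors.

One *replication* at a value $y$ consists of three steps.

1. Draw $A$, $B$ and, independently, $R=1/U$ with $U$ uniform on $(0,1)$. Retain the interval $[0,1)$.
2. For $j=0,\dots,J-1$, make a run at the left endpoint $u$ of each retained interval of length $2^{-j}$. If $\min(|L_u-y|,1)\le R2^{-j}$, retain both of its halves. Otherwise discard it.
3. In each retained interval of length $\delta$, make runs at a Poisson(1) number of independent uniform points.

With $t_j=2^{-j}\lfloor 2^jt\rfloor$, put

$$w_t=\max\Big\{1,\ \max_{0\le j<J}2^j\min(|L_{t_j}-y|,1)\Big\}.$$

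The replication returns the following sums over the points of Step 3:

$$S_k=\sum_t w_t\,D_t^k\,K\Big(\frac{L_t-y}{\delta}\Big),\qquad k=0,1.$$

The weights in these sums are known from Step 2.

Given a budget of $n$ runs, we use $\lceil n/2\rceil$ independent runs to compute the sample $\alpha$-quantile $\hat q$. We then make $m=\lceil n/J^3\rceil$ independent replications at $y=\hat q$, with averages $\bar S_0$ and $\bar S_1$. The *pruned kernel estimator* is

$$V_n=\bar S_1/\bar S_0 .$$

If the budget runs out or $\bar S_0=0$, we set $V_n=0$.

Two lemmas are used throughout. Call a function $N$ of $(A,B)$ a *crossing bound* if, w.p.1, the equation $L_t=u$ has at most $N$ solutions $t$ for almost every $u$. Let $v_t=|dL_t/dt|$ where this derivative exists, and $v_t=0$ elsewhere. Put

$$W_t=1+\sum_{j<J}2^j\min(|L_{t_j}-L_t|,1),\qquad Q_t=1+\frac1{v_t+\delta}.$$

Then $W_t\le1/\delta$ and $Q_t\le2/\delta$. Moreover, $w_t\le W_t$ whenever $|L_t-y|\le\delta$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $J$.

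**Lemma 2.** *Let $\psi(x)$ vanish unless $|g(x)-y|\le\delta$, with $E\psi(X)^2<\infty$. Let $S=\sum_t w_t\psi(X_t)$, summed over the points of Step 3.*

*(a) $ES=\delta^{-1}E\psi(X)$.*

*(b) For any finite crossing bound $N$,*

$$\frac{E\psi(X)^2}{\delta}\le \operatorname{Var}S\le ES^2\le\frac1\delta\int_0^1E\big[\psi(X_t)^2(2N+1)W_tQ_t\big]\,dt .$$

*(c) If $\Pr\{|L-y|\le r\}\le C_0r$ for all $r>0$, a replication uses at most $C(1+C_0)J^2$ runs on average.*

*Proof.* A point $t$ survives Step 2 exactly when $R\ge w_t$. Given $(A,B)$, this has probability $1/w_t$. Hence $S$ can be realized as $\sum_{t\in\Pi}\zeta_t$, where $\Pi$ is an independent Poisson process of rate $1/\delta$ on $[0,1)$ and

$$\zeta_t=\psi(X_t)\,w_t\,1\{R\ge w_t\}.$$

Given $(A,B)$, the first two moments of $\zeta_t$ are $\psi(X_t)$ and $\psi(X_t)^2w_t$. Given $(A,B,R)$, the mean of $S$ is $\delta^{-1}\int\zeta_t\,dt$ and its variance is $\delta^{-1}\int\zeta_t^2\,dt$. This proves (a) and the first inequality of (b).

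Let $\Gamma=\{t:|L_t-y|\le\delta\}$. The area formula on the set of differentiability (Federer 1969, 3.1.8 and 3.2.3) gives

$$\int_\Gamma v_t\,dt=\int_{y-\delta}^{y+\delta}\#\{t:L_t=u,\ v_t>0\}\,du\le2N\delta .$$

Since $\zeta_t$ vanishes off $\Gamma$, the Cauchy–Schwarz inequality yields

$$\Big(\int_0^1\zeta_t\,dt\Big)^2\le\int_\Gamma(v_t+\delta)\,dt\int_0^1\frac{\zeta_t^2}{v_t+\delta}\,dt\le(2N+1)\,\delta\int_0^1\frac{\zeta_t^2}{v_t+\delta}\,dt .$$

Divide by $\delta^2$, add the conditional variance, and take expectations. This proves (b).

For (c), note that $\Pr\{\min(|L-y|,1)\le r\}\le(1+C_0)\min(1,r)$. The expected number of intervals split at depth $j$ is therefore at most

$$2^j(1+C_0)\int_0^1\min(1,2^{-j}/u)\,du=(1+C_0)(1+j\log2).$$

Each split creates two intervals, and each of them costs one run on average. Sum over $j<J$. ∎

In particular, when the densities exist on $[y-\delta,y+\delta]$,

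$$ES_k=\int K(u)f_k(y+\delta u)\,du. \tag{1}$$

Thus pruning adds no bias to kernel smoothing. Whenever (c) applies at $y=\hat q$ and $J\asymp\log n$, Markov's inequality shows that the budget runs out with probability $O(1/J)$. We may then ignore the budget cap.

**Lemma 3.** *Suppose that $g$ is differentiable almost everywhere, and let $\gamma(x)=\min(|\nabla g(x)|,1)$. For $\kappa\in[0,1]$, with $0^0=1$,*

$$E[Q_t\mid X_t]\le CJ\,\delta^{\kappa-1}\gamma(X_t)^{-\kappa},$$

*where $C$ is an absolute constant.*

*Proof.* Given $X_t=x$, the slope $v_t$ is distributed as $|\nabla g(x)||Z|$ with $Z$ standard normal. The quantity $|\nabla g||Z|+\delta$ is at least $\delta$ and at least $\gamma\cdot(|Z|+\delta)$. It is therefore at least $\delta^{1-\kappa}\gamma^\kappa(|Z|+\delta)^\kappa$. Finally, $E(|Z|+\delta)^{-\kappa}\le1+E(|Z|+\delta)^{-1}\le CJ$. ∎

## 3 ASYMPTOTIC PROPERTIES OF THE PRUNED KERNEL ESTIMATOR

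### 3.1 Rate of $V_n$ for Programs of Bounded Length

Fix an o-minimal expansion of the real field that contains $\Phi$, and call its sets and functions *definable*. One such expansion is the Pfaffian closure of the real field (Speissegger 1999). It contains every function computed in a bounded number of steps from real arithmetic, comparisons, $\exp$, $\log$, $\Phi$ and $\Phi^{-1}$.

**Assumption 1.** *The functions $g$ and $h$ are definable, and $E|D|^r<\infty$ for every $r\ge1$.*

**Theorem 1.** *Suppose that Assumption 1 holds, and let $J=\lceil\frac12\log_2n\rceil$. For almost every $\alpha\in(0,1)$ such that $q_\alpha$ is not an atom of $L$,*

$$V_n-\tau_\alpha=O_P(n^{-1/2+\varepsilon})\quad\text{for every }\varepsilon>0 .$$

*If $D$ is bounded, the error is $O_P\big(n^{-1/2}(\log n)^{9/2}\big)$. The constants may depend on the model and on $\alpha$.*

The proof bounds the bias and the variance on average over the quantile, and then passes to almost every quantile. We use the following facts. The first three are standard (van den Dries 1998), and the fourth is due to Kurdyka (1998).

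* **(D1)** Composition, definition by cases, partial differentiation and suprema over definable sets preserve definability.
* **(D2)** A definable function on $\mathbb R^d$ is $C^1$ on a definable open set whose complement is null.
* **(D3)** If $a(p,t)$ is definable and $t$ is scalar, then $\mathbb R$ splits into finitely many points and open intervals, on each of which $a(p,\cdot)$ is constant or strictly monotone. Their number is bounded uniformly in $p$. Hence the total variation of $a(p,\cdot)$ is at most $C\sup_t|a(p,t)|$.
* **(D4)** For a definable $C^1$ function $a$ on a bounded open set, only finitely many real numbers are limits of $a(u_j)$ along sequences with $\nabla a(u_j)\to0$.

By (D3), there is a constant crossing bound. Let $\Omega$ be the set that (D2) gives for $g$. Apply (D4) to $g$ in the coordinates $u_i=\Phi(x_i)$, which range over the unit cube, and call the resulting finitely many values *exceptional*. Fix a compact interval $I$ that contains none of them. Then

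$$\max_i\frac{|\partial_ig(x)|}{\phi(x_i)}\ge c\qquad\text{for }x\in\Omega\text{ with }g(x)\in I. \tag{2}$$

**Lemma 4.** *On $I$, the output $L$ has a bounded density $f_0$ of bounded variation. For $\beta\ge1$, the measure $E[D1\{|D|\le\beta\};L\in dy]$ has a density $f_1^\beta$ on $I$ with variation at most $C\beta$, where $C$ does not depend on $\beta$.*

*Proof.* Let $\Omega_i$ be the part of $\Omega\cap g^{-1}(I)$ where $i$ is the first index attaining the maximum in (2). Let $a=h1\{|h|\le\beta\}$, and write $x_{-i}$ for the coordinates other than $x_i$. Changing variables in $x_i$ on $\Omega_i$ gives the density

$$f_1^\beta(y)=\sum_iE\,b_i(X_{-i},\beta,y),\qquad b_i(x_{-i},\beta,y)=\sum_{x_i:\ x\in\Omega_i,\ g(x)=y}\frac{a(x)\phi(x_i)}{|\partial_ig(x)|}.$$

A root in the last sum cannot lie in an interval on which $g$ is constant. By (D3), the number of terms is therefore uniformly bounded. So $b_i$ is definable, and $|b_i|\le C\beta$ by (2). By (D3) again, its variation in $y$ is at most $C\beta$, and taking expectations preserves this bound. For $f_0$, use $a=1$. ∎

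**Lemma 5.** *Uniformly in $t$, $E[W_tQ_t;\,L_t\in I]\le CJ^3$.*

*Proof.* Let $\bar g$ be $g$ clipped to the interval $I+[-1,1]$, and put

$$\operatorname{osc}(x,\rho)=\sup_{|x'-x|_\infty\le\rho}|\bar g(x')-\bar g(x)|.$$

For $b\ge1$, let $\mu_i$ be the product of Lebesgue measure on $[-b,b]$ in coordinate $i$ and standard normal measures in the other coordinates. We first show that

$$\int\operatorname{osc}(x,\rho)\,d\mu_i(x)\le Cb\rho . \tag{3}$$

Let $u_0=\bar g$ and $u_l(x)=\sup_{|r|\le\rho}u_{l-1}(x+re_l)$ for $l=1,\dots,d$. These functions are bounded and jointly definable in $(x,\rho)$. By (D3), their variations along coordinate lines are uniformly bounded.

The difference $u_l(x)-u_{l-1}(x)$ is nonnegative and at most the variation of $u_{l-1}$ between $x-\rho e_l$ and $x+\rho e_l$. Its Lebesgue integral in $x_l$ is thus at most $C\rho$. Each factor of $\mu_i$ is dominated by Lebesgue measure, and the product of the remaining factors has mass at most $2b$. Summing over $l$ gives $\int(u_d-u_0)\,d\mu_i\le Cb\rho$. The same argument for $-\bar g$ completes the proof of (3).

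Now take $b=C\sqrt J$ large enough that $\Pr\{|A|^2+|B|^2>b^2\}\le\delta^2$. This event contributes at most 2 to the expectation in the lemma. Off this event, $|X_t|\le b$ and the arc has speed at most $b$. If also $L_t\in I$, then

$$W_t\le\omega(X_t),\qquad\text{where }\ \omega(x)=1+\sum_{j<J}2^j\operatorname{osc}(x,b2^{-j}).$$

By (2), $\gamma(x)^{-1}\le C\sum_i1/\phi(x_i)$ almost everywhere on $g^{-1}(I)$. Lemma 3 with $\kappa=1$, followed by (3), bounds the remaining contribution by

$$CJ\sum_i\int\omega\,d\mu_i\le CJ(b+Jb^2)\le CJ^3.\qquad∎$$

*Proof of Theorem 1.* Let $\beta=\beta_J$ be the least number $\beta\ge1$ with $\Pr\{|D|>\beta\}\le\delta^4$. Then $\beta\le1+\|D\|_r\delta^{-4/r}$ for every $r\ge1$, and $\beta$ is bounded if $D$ is. The probability that some point of Step 3 in some replication has $|D_t|>\beta$ is at most $m\delta^3\to0$. We may therefore replace $D$ by $D1\{|D|\le\beta\}$ in $S_1$.

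Put $\rho=(J+1)\delta$. For $q\in I$ define

$$F_J^{(1)}(q)=\frac1\delta\int_0^1E\big[W_tQ_t;\ L_t\in I,\ |L_t-q|\le\rho\big]\,dt .$$

Let $F_J^{(2)}(q)$ be the sum of $|f_1^\beta(q)-f_1(q)|$ and the variations of $f_0$ and $f_1^\beta$ on $I\cap[q-\rho,q+\rho]$. Lemmas 4 and 5 give

$$\int_IF_J^{(1)}\le CJ^4,\qquad\int_IF^{(2)}_J\le E[|D|;|D|>\beta]+C\beta\rho\le C\beta J\delta,$$

where we used $E[|D|;|D|>\beta]\le\|D\|_2\delta^2$.

If nonnegative functions satisfy $\int F_J\le a_J$, then $\sum_JF_J/(J^2a_J)$ is integrable and hence finite almost everywhere. So for almost every $q\in I$,

$$F_J^{(1)}(q)=O(J^6),\qquad F_J^{(2)}(q)=O(\beta J^3\delta). \tag{4}$$

Call $q$ *good* if it is interior to $I$, satisfies (4), and is a point at which $f_0$ is positive and continuous. Suppose that $q=q_\alpha$ is good. Then $\hat q-q=O_P(n^{-1/2})$, so $|\hat q-q|\le J\delta$ with probability tending to one.

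Condition on such a value of $\hat q$. Lemma 2(c) applies because $f_0$ is bounded on $I$. By (1), the bias of $\bar S_k$ for $f_k(q)$ is at most $CF_J^{(2)}(q)$. By Lemma 2(b), its variance is at most $C\beta^2F_J^{(1)}(q)/m$. Therefore

$$\bar S_k-f_k(q)=O_P\big(\beta J^{9/2}n^{-1/2}\big),\qquad k=0,1.$$

Since $f_0(q)>0$, the same bound holds for $V_n-\tau_\alpha$. The bounds on $\beta$ give both stated rates.

The interiors of countably many intervals $I$ cover all non-exceptional values, and $L$ has a density on them. Hence, w.p.1, the value of $L$ is either good or an atom. When $\alpha$ is uniform on $(0,1)$, $q_\alpha$ has the law of $L$. This proves the theorem. ∎

### 3.2 Dimension-Free Rate of $V_n$

We now fix $\alpha$ and drop definability. Fix also $s\ge1$, $\kappa\in[0,1]$, a constant $M$ and a sequence $(M_r)_{r\ge1}$. Let $I=[q_\alpha-1/M,\,q_\alpha+1/M]$, and let $s_0$ be the largest integer less than $s$.

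**Assumption 2.** *On $I$, $f_0\ge1/M$. The functions $f_0,f_1$ and their first $s_0$ derivatives are bounded by $M$ there. The derivatives of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant $M$.*

**Assumption 3.** *The function $g$ is locally Lipschitz. For every integer $r\ge1$, the $L^r$ norms of $|\nabla g(X)|$, $D$ and a crossing bound $N$ are at most $M_r$.*

**Assumption 4.** *$E[\gamma(X)^{-\kappa}\mid L=y]\le M$ for almost every $y\in I$.*

Assumption 4 limits how flat the simulator can be near the quantile. It imposes nothing when $\kappa=0$. Let $\mathcal M$ be the class of models, of all dimensions, that satisfy Assumptions 2–4, and put

$$\nu=\frac{s}{2s+1-\kappa}.$$

**Theorem 2.** *Let $J=\lceil(\log_2n)/(2s+1-\kappa)\rceil$, and suppose that $\int u^jK(u)\,du=0$ for $1\le j\le s_0$. For every $\varepsilon>0$,*

$$\sup_{\mathcal M}\Pr\{|V_n-\tau_\alpha|>n^{-\nu+\varepsilon}\}\to0 .$$

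*If $M_r\le Mr$ for all $r$, then $n^\varepsilon$ may be replaced by $(\log n)^5$.*

An ordinary kernel observation has variance of order $1/\delta$. The next lemma shows that a replication reduces this to about $\delta^{\kappa-1}$.

**Lemma 6.** *Uniformly over $\mathcal M$ and over $y$ with $[y-\delta,y+\delta]\subset I$,*

$$ES_k^2\le C_\varepsilon\,\delta^{\kappa-1-\varepsilon}\quad\text{for every }\varepsilon>0.$$

*If $M_r\le Mr$ for all $r$, then $ES_k^2\le CJ^{13/2}\delta^{\kappa-1}$.*

*Proof.* The path $L_t$ is Lipschitz in $t$. By the theorems of Rademacher and Fubini, w.p.1 its derivative is $\nabla g(X_t)\cdot\dot X_t$ for almost every $t$. This derivative has $L^r$ norm at most $M_r\sqrt r$. Minkowski's inequality gives $\|L_t-L_{t_j}\|_r\le2^{-j}M_r\sqrt r$, and so

$$\|W_t\|_r\le1+JM_r\sqrt r. \tag{5}$$

Let $Y_t=(1+D_t^2)(2N+1)W_t$. By Hölder's inequality, $\|Y_t\|_r\le\Lambda_rJ$, where $\Lambda_r$ depends only on $r$ and the sequence $(M_r)$. If $M_r\le Mr$, we can take $\Lambda_r=Cr^{9/2}$.

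Put $b=\Lambda_rJ\delta^{-2/r}$. Lemma 3 and Assumptions 2 and 4 give

$$E[Y_tQ_t;\ Y_t\le b,\ |L_t-y|\le\delta]\le CbJ\delta^{\kappa-1}E[\gamma(X)^{-\kappa};|L-y|\le\delta]\le CbJ\delta^{\kappa}.$$

For the large values of $Y_t$,

$$E[Y_tQ_t;\ Y_t>b]\le\frac2\delta\,b^{1-r}(\Lambda_rJ)^r=2b\delta .$$

Lemma 2(b) now yields $ES_k^2\le C\Lambda_rJ^2\delta^{\kappa-1-2/r}$. Take $r$ large and fixed for the first claim, and $r=J$ for the second. ∎

*Proof of Theorem 2.* Since $f_0\ge1/M$ on $I$, Hoeffding's inequality gives $\hat q-q_\alpha=O_P(n^{-1/2})$ uniformly over $\mathcal M$. Condition on a value of $\hat q$ with $|\hat q-q_\alpha|\le1/(2M)$. Lemma 2(c) then holds with $C_0=2M$.

By (1) and Taylor's theorem, the bias of $\bar S_k$ for $f_k(q_\alpha)$ is at most $C(\delta^s+|\hat q-q_\alpha|)$. Its variance is at most $J^3ES_k^2/n$. Our choice of $J$ gives

$$\delta^{2s}\asymp\delta^{\kappa-1}/n\asymp n^{-2\nu},$$

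and $\nu\le1/2$. By Lemma 6, $\bar S_k-f_k(q_\alpha)$ is uniformly $O_P(n^{-\nu+\varepsilon/2})$. When $M_r\le Mr$, it is uniformly $O_P(J^{19/4}n^{-\nu})$. These bounds pass to the ratio because $f_0(q_\alpha)\ge1/M$ and $|f_1(q_\alpha)|\le M$. ∎

### 3.3 Optimality of the Exponent

In this subsection an algorithm may be randomized, and it may choose both $\theta$ and $x$ adaptively. Each run may return all derivatives of the output, in $\theta$ and $x$, that exist at the chosen point.

**Theorem 3.** *Fix $\alpha$, $s\ge1$ and $\kappa\in[0,1]$. There are constants $M$ and $c>0$ such that the following holds, with $M_r=Mr$, for all large $n$. For every estimator $V$ that uses at most $n$ runs, there is a model in $\mathcal M$, of dimension at most $4\log_2n+2$, for which $q_\alpha'(0)=\tau_\alpha$ and*

$$\Pr\Big\{|V-q'_\alpha(0)|\ge c\,\big(n(\log n)^{1-\kappa}\big)^{-\nu}\Big\}\ge\frac14 .$$

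The idea is to hide nearly flat plateaus in a few orthants. The sensitivity is then determined by a small imbalance between the signs of $D$ on these plateaus.

*Proof.* All constants depend only on $\alpha$, $s$ and $\kappa$.

*The output.* Let $d=\lceil4\log_2n\rceil$, $\eta=1/d$ and $z=\Phi^{-1}(\alpha)$. For $x=(x_0,\dots,x_d)$ put

$$\xi=x_0-z,\qquad a=\min\Big\{\big(\min_{1\le i\le d}|x_i|-\eta\big)_+,\ \eta\Big\}.$$

Give each of the $2^d$ orthants of $(x_1,\dots,x_d)$ a label $\sigma\in\{-1,0,1\}$. Let $p_\pm$ be the fractions labeled $\pm1$, and let $p=p_++p_-$. We will choose $\lambda\to0$ with $p\le4\lambda^{1+\kappa}$. Define

$$G(x)=\xi-|\sigma|(1-\lambda)\operatorname{sgn}(\xi)\min\{|\xi|,(2a-|\xi|)_+\}.$$

Near the orthant boundaries $a=0$, so $G=\xi$ there. The function $G$ is Lipschitz with an absolute constant. Its slope in $\xi$ is $\lambda$ on the *plateau* $\{\sigma\ne0,\ |\xi|<a\}$, and lies in $[1,2]$ almost everywhere else.

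The law of $G(X)$ depends on the labels only through $p$. Its distribution function $F_G(u)$ equals $\Phi(z+u)$ at $u=0$ and for $|u|\ge2\eta$. For $|u|\le2\eta$, its density satisfies

$$c\le(1-p)\phi(z+u)\le f_G(u)\le1+p/\lambda\le5 .$$

Given $(x_1,\dots,x_d)$, the density of $G$ is bounded by $1/\lambda$ and continuous at $0$. Hence $f_G$ is continuous at $0$.

Let $H=\Phi^{-1}\circ F_G$ and $g=H\circ G$. Then $H(0)=z$, and $H$ is Lipschitz with $c_1\le H'\le C$ almost everywhere, for a constant $c_1\in(0,1]$. The output $L=g(X)$ is exactly standard normal, so $q_\alpha=z$.

*The pathwise derivative.* Call $\{\sigma\ne0,\ a=\eta,\ |\xi|<\eta\}$ the *core*. For large $d$, $\Pr\{a=\eta\}\ge(1-2/d)^d\ge1/10$. Given $G=u$ with $|u|<\lambda\eta$, the probability of being in the core with label $\pm1$ is $p_\pm\ell(u)/\lambda$, where

$$\ell(u)=\frac{\Pr\{a=\eta\}\,\phi(z+u/\lambda)}{f_G(u)}\in[c,C].$$

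Let $\Delta=c_1\lambda\eta$, so that $|L-z|<\Delta$ implies $|G|<\lambda\eta$. Fix a smooth function $\chi$ with compact support in $(-1,1)$ and $\chi(0)=1$. Define

$$h=\frac{\sigma}{\ell(G)}\,\chi\Big(\frac{g-z}{\Delta}\Big)$$

on the core, and $h=0$ elsewhere. Then $|D|\le C$ and

$$E[D\mid L=y]=\tau_\alpha\,\chi\Big(\frac{y-z}{\Delta}\Big),\qquad\tau_\alpha=\frac{p_+-p_-}{\lambda}. \tag{6}$$

The model is $L(\theta)=L+\theta D$ at $\theta=0$. Since $\ell$ is continuous at $0$, the conditional law $P_y$ of $D$ given $L=y$ is weakly continuous at $y=z$. For real $b$ and $\theta\downarrow0$, dominated convergence gives

$$\frac{\Pr\{L+\theta D\le z+\theta b\}-\alpha}{\theta}=\int\phi(z+\theta u)\big[P_{z+\theta u}\{D\le b-u\}-1\{u\le0\}\big]du\ \to\ \phi(z)(b-\tau_\alpha).$$

Replacing $D$ by $-D$ handles $\theta\uparrow0$. Therefore $q_\alpha'(0)=\tau_\alpha$.

*The parameters.* Take

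$$\Delta=(nd^{1-\kappa})^{-1/(2s+1-\kappa)},\qquad\lambda=d\Delta/c_1 .$$

For a small constant $c_2\in(0,1]$, choose multiples $p_1>p_2$ of $2^{-d}$ with

$$p_2\sim\lambda^{1+\kappa},\qquad p_1-p_2\sim c_2\lambda\Delta^s .$$

This is possible because $\lambda^{1+\kappa}\ge\lambda\Delta^s\ge\Delta^{s+1}\ge1/(nd)$, whereas $2^{-d}\le n^{-4}$. We allow $(p_+,p_-)=(p_1,p_2)$ or $(p_2,p_1)$. In both cases $p\le4\lambda^{1+\kappa}$ for large $n$, and $|\tau_\alpha|\sim c_2\Delta^s$. The signs of $\tau_\alpha$ in the two cases are opposite.

*Membership in $\mathcal M$.* Assumption 2 follows from $f_0=\phi$, (6) and $|\tau_\alpha|\le C\Delta^s$.

We have $\gamma\ge c\lambda$ on the plateau and $\gamma\ge c$ almost everywhere else. Given $L$, the plateau has probability at most $Cp/\lambda\le C\lambda^\kappa$. This gives Assumption 4.

The gradient and $D$ are bounded, so it remains to bound $N$. At every point, $G$ equals one of the $4d+4$ nonconstant affine functions

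$$\xi,\qquad\lambda\xi,\qquad(2-\lambda)\xi\pm2(1-\lambda)a',\quad a'\in\{\eta\}\cup\{\pm x_i-\eta:1\le i\le d\}.$$

W.p.1, each of them takes any value at most twice on the arc, and $H$ is strictly increasing. We may thus take $N=8d+8$ if the arc meets an orthant with nonzero label, and $N=2$ otherwise.

Each coordinate vanishes at most once on the arc, so the arc meets at most $d+1$ orthants. By symmetry, it meets one with nonzero label with probability at most $(d+1)p\le e^{-cd}$. Consequently

$$\|N\|_r\le2+(8d+8)e^{-cd/r}\le Cr,$$

which gives Assumption 3.

*Testing.* Consider two priors, under which the labels are arranged uniformly at random with fractions $(p_1,p_2)$ and $(p_2,p_1)$ respectively. The functions $H$ and $\ell$ are the same under both. The answer to a run is therefore determined by the label of the orthant visited, and near an orthant boundary it depends on no label.

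Reveal this label at each run. However the orthants are chosen, the labels of newly visited orthants form a sample without replacement. So $V$ is a randomized function of such a sample of size $n$. This sample is within total variation distance $n^22^{-d}$ of a sample with replacement. The Kullback–Leibler divergence between the two samples with replacement is

$$n(p_1-p_2)\log\frac{p_1}{p_2}\le n\frac{(p_1-p_2)^2}{p_2}\sim c_2^2\,n\lambda^{1-\kappa}\Delta^{2s}=c_2^2c_1^{\kappa-1}.$$

For small $c_2$ and large $n$, Pinsker's inequality puts the two laws of $V$ within total variation distance $1/2$. Under one of the priors, and hence for some fixed labeling, $\Pr\{V\tau_\alpha\le0\}\ge1/4$. On this event $|V-\tau_\alpha|\ge|\tau_\alpha|\ge c\Delta^s$, which is the stated bound. ∎

Theorems 2 and 3 determine the minimax rate on this class up to logarithmic factors. For $s=2$, it is $n^{-2/(5-\kappa)}$.

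### 3.4 Asymptotic Normality of $V_n$

Let $S_{k,i}$ be the value of $S_k$ in replication $i$, and put

$$\hat\sigma^2=\frac1{m\bar S_0^2}\sum_{i=1}^m(S_{1,i}-V_nS_{0,i})^2 .$$

**Theorem 4.** *Suppose that Assumptions 2–4 hold with $s=2$ and $\kappa=1$, and that $\operatorname{Var}(D\mid L=y)$ is bounded away from zero on $I$. Let $K$ be symmetric and $J=\lceil\frac13\log_2n\rceil$. Then*

$$\sqrt m\,(V_n-\tau_\alpha)/\hat\sigma\Rightarrow N(0,1),$$

*and $\hat\sigma/\sqrt m=O_P(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* With probability tending to one, $|\hat q-q_\alpha|\le Jn^{-1/2}$. We condition on such a value, and all bounds below are uniform in it.

Let $T=S_1-\tau_\alpha S_0$, so that $V_n-\tau_\alpha=\bar T/\bar S_0$. By (1), $ET=O(\delta^2+Jn^{-1/2})$, and hence $\sqrt m\,ET\to0$. Lemma 2(b) gives $\operatorname{Var}T\ge c$. Lemma 6 gives $ES_k^2=O(n^\varepsilon)$ for every $\varepsilon>0$. In particular, $\bar S_0\to f_0(q_\alpha)$ in probability and $V_n-\tau_\alpha=O_P(n^{-1/2+\varepsilon})$.

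Next, $|T|\le C\sum_{t\in\Pi}(1+|D_t|)W_t$. Minkowski's inequality given $\Pi$, together with (5), shows that $\|T\|_r\le C_rJ/\delta$. With $b=n^{1/3+\varepsilon}$ and $r$ large,

$$ET^4\le b^2ET^2+b^{4-r}E|T|^r=O(n^{2/3+3\varepsilon}),$$

which is $o(m)$ for small $\varepsilon$. Lyapunov's theorem gives $\sqrt m\,\bar T/\sqrt{\operatorname{Var}T}\Rightarrow N(0,1)$. Chebyshev's inequality gives $m^{-1}\sum_iT_i^2/\operatorname{Var}T\to1$ in probability.

Replacing $\tau_\alpha$ by $V_n$ changes $(m^{-1}\sum_iT_i^2)^{1/2}$ by at most

$$|V_n-\tau_\alpha|\Big(m^{-1}\sum_iS_{0,i}^2\Big)^{1/2}=o_P(1).$$

Thus $\hat\sigma\bar S_0/\sqrt{\operatorname{Var}T}\to1$ in probability, and both claims follow. ∎

## 4 IMPLEMENTATION ISSUES

### 4.1 Selection of $\delta$

The estimator uses no input derivatives, Lipschitz constants or crossing bounds. These quantities appear only in the analysis.

The single choice $\delta\asymp n^{-1/2}$, with the uniform kernel, serves both Theorem 1 and the case $\kappa=1$ of Theorem 2. Indeed, Assumption 2 for any $s\ge1$ implies it for $s=1$. When $\kappa<1$, the bandwidth in Theorem 2 depends on $s$ and $\kappa$. We do not address selecting it from data.

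### 4.2 Constructing Confidence Intervals

Under the conditions of Theorem 4, the interval

$$V_n\pm\Phi^{-1}(1-a/2)\,\hat\sigma/\sqrt m$$

covers $\tau_\alpha$ with limiting probability $1-a$. Liu and Hong (2007) also recommend a bandwidth of order $n^{-1/3}$ for intervals, which gives them a width of order $n^{-1/3}$. With the same order of bandwidth, the width here is $O_P(n^{-1/2+\varepsilon})$.

## 5 EXAMPLES

We check the assumptions for the two test problems of Liu and Hong (2007), and then consider a discontinuous model. We report no numerical experiments. The results are asymptotic, and at moderate budgets the logarithmic factors may outweigh the gain in the exponent.

### 5.1 Portfolio Return

For a portfolio of jointly normal returns with positive variance, $g$ and $h$ are affine. Then $N=2$, and $|\nabla g|$ is the standard deviation of $L$. Assumptions 2–4 hold with $\kappa=1$ and every $s$. For given $\alpha$ and $s$, the constants depend only on the law of $(L,D)$, whatever the number of assets.

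### 5.2 Series System

For three exponential components, $g(x)=\min_i\{-\log(1-\Phi(x_i))/\theta_i\}$. The derivative in $\theta_1$ is $-L/\theta_1$ if the first component fails first, and zero otherwise.

We may take $N=6$, and $|\nabla g|$ grows at most linearly. When $L$ lies in a compact subinterval of $(0,\infty)$, the minimizing coordinate lies in a compact set, so $\gamma$ is bounded below. The density $f_0$ is exponential, and $f_1(y)=-yf_0(y)/\sum_i\theta_i$. Theorem 2 therefore applies with $\kappa=1$ at every $\alpha$.

### 5.3 Portfolio with Barriers and Defaults

Let $L(\theta)=\sum_j\theta_jY_j$, where the $Y_j$ are payoffs of discretely monitored barrier options in a multivariate lognormal model. Payoffs may also be cancelled by defaults from a Gaussian factor model. The output jumps on many surfaces in the input space. However, the program has bounded length and each $Y_j$ has all moments. Theorem 1 gives the rate $n^{-1/2+\varepsilon}$ for each value-at-risk contribution $E[Y_j\mid L=q_\alpha]$, at almost every non-atomic level.

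## 6 CONCLUSIONS

When the random inputs can be chosen, the outputs and pathwise derivatives used by the kernel estimator suffice for a nearly canonical rate. This holds for every program of bounded length whose pathwise derivative has all moments, at almost every non-atomic quantile. On the dimension-free classes of Section 3.2, the flatness of the simulator determines the optimal exponent $s/(2s+1-\kappa)$, and the pruned estimator attains it. We have not determined the exact logarithmic factors.
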